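# A Globally Certified Reduced Basis Method for Collocated Optimal Control of the Unsteady Navier–Stokes Equations in Space-Time Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametrized tracking problems for the unsteady Navier–Stokes equations in two and three dimensions, with unconstrained controls acting through the adjoint of the observation operator. The problems are nonconvex, and the state may be any Leray–Hopf solution. First, we attach an explicit number $\beta$ to an approximate state–adjoint pair. If $\beta>0$, every *global* minimizer lies within $4/\beta$ times the residual norm. The residual need not be small, and there is no Gronwall factor. The same number makes a rotated optimality system strongly monotone, which gives a uniquely solvable reduced problem.

Then we consider targets generated by a regular reference flow that starts at the initial state and depends analytically on $p$ parameters. Suppose this flow is nearly realizable by the actuators and is energy stable in a norm that includes the observation. We prove that the global minimizer is unique and that the greedy algorithm reaches a certified root-mean-square tolerance $\tau$ with $O(\log^p(1/\tau))$ snapshots, uniformly in the horizon and the penalization parameter. For smooth data of any size and at any Reynolds number, both conditions hold with a small penalization and finitely many sufficiently dense actuators of arbitrarily small total volume. For one arbitrary open control region, we prove a version with non-explicit constants for data close to those of a smooth uncontrolled flow.

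## 1. Introduction

Parametrized optimal control problems must often be solved for many values of a parameter $\boldsymbol\mu\in\mathcal P\subset\mathbb R^p$. Reduced basis (RB) methods make this affordable, and they are called certified when each reduced solution comes with a rigorous error bound. Such bounds are available for linear elliptic, parabolic and steady Stokes control problems [2–5].

Strazzullo, Ballarin and Rozza [1] treat linear parabolic problems in space-time form. They observe that the coupling between state and adjoint cancels when the control and observation domains coincide. This gives a lower bound for the inf-sup constant without a space-time eigenvalue computation. They name flow equations, finitely many actuators and time-dependent targets among the next goals. The present work shows that this coincidence, which we call *collocation*, allows one to certify the unsteady Navier–Stokes control problem.

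There are three obstacles.

First, existing bounds for the uncontrolled equations either grow exponentially in time [6], or need a computed space-time inf-sup constant and a sufficiently small residual [7].

Second, the control problem is nonconvex. Second-order conditions and the estimators based on them concern a nearby local minimizer [8, 9], and nonlinear tracking problems can have several global minimizers [10]. Tests for global optimality are known for exact critical points of steady flow problems [11] and of semilinear elliptic problems [12]. An RB solution is neither critical nor feasible.

Third, in three dimensions the competing states are only weak solutions, and a minimizer need not be known to satisfy an optimality system.

The main contributions are the following. All concern unconstrained collocated control with no-slip boundary conditions.

- **A global certificate** (Theorem 1). Under one explicit inequality on the computed pair, the residual bounds the distance to every global minimizer among Leray–Hopf solutions. Its square bounds the error in a corrected optimal value.
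- **A convergent certified RB method** (Theorems 2 and 3). Under assumptions (a)–(c) of Section 3.3, the minimizer is unique, the certificate applies, and the estimator has bounded effectivity. The greedy algorithm converges exponentially in $N^{1/p}$. No constant depends on the horizon $T\ge1$, the penalization $\alpha$ or the actuators.
- **Arbitrary Reynolds numbers** (Section 5). For smooth reference flows and forces, the assumptions hold for small $\alpha$ and sufficiently dense small actuators. For one arbitrary open control region and fixed $\alpha$, uniqueness and horizon-uniform convergence hold near any smooth uncontrolled flow, stable or not, with non-explicit constants.

To the best of our knowledge, no RB method for unsteady Navier–Stokes control has previously been certified against global minimizers or shown to converge uniformly in $T$. Parametric analyticity is known for linear-quadratic problems at fixed $\alpha$ and $T$ [15, 16]. Horizon-uniform turnpike estimates are known, under smallness conditions, for two-dimensional Navier–Stokes flow [13] and for the Burgers equation [14].

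Several tools are borrowed. The scaled norm and the rotated test functions come from the linear theory [17, 18]. The expansion of the cost is the increment formula of [11]. We combine it with the relative energy inequality [19], in the spirit of [12] and of the background method [20]. The comparison flow uses the feedback of [21], the exponential weights follow [22], and the determinant argument adapts [23].

Section 2 formulates the problem. Section 3 proves the certificate and the well-posedness of the optimality system. Section 4 presents the RB method, Section 5 treats concrete configurations, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Time dependent problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $H$ and $Y$ be the closures of the solenoidal test fields in $L^2$ and $H^1_0$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and product of $H$, and set $\|v\|_Y=\|\nabla v\|_{L^2}$. Let $A:Y\to Y^*$ be the Stokes operator and $\lambda_1$ its first eigenvalue. The form
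$$b(v,w,\varphi)=\langle B(v,w),\varphi\rangle=\int_\Omega (v\cdot\nabla)w\cdot\varphi\,dx$$
is antisymmetric in its last two arguments. If $c_S$ is the norm of the embedding $Y\subset L^6$, then
$$|b(v_1,v_2,v_3)|\le c_S\|v_i\|_{L^3}\prod_{j\ne i}\|v_j\|_Y,\qquad i=1,2,3.\tag{1}$$

Let $U$ be a Hilbert space, $\mathcal U=L^2(0,T;U)$, and $C\in\mathcal L(H,U)$. The setting of [1] corresponds to $Cv=v|_{\Omega_u}$. Finitely many actuators $f_i$ correspond to $Cv=(\int_\Omega v\cdot f_i)_i$. Given $\alpha>0$, we minimize
$$J(y,u)=\frac12\|Cy-y_d\|_{\mathcal U}^2+\frac\alpha2\|u\|_{\mathcal U}^2$$
subject to
$$y_t+\nu Ay+B(y,y)=f+C^*u,\qquad y(0)=y_0 .$$
The data $\nu>0$, $f\in L^2(0,T;Y^*)$, $y_0\in H$ and $y_d\in\mathcal U$ depend on $\boldsymbol\mu$.

Set $W(0,T)=L^2(0,T;Y)\cap H^1(0,T;Y^*)$ and
$$\mathcal Q=L^2(0,T;Y)\cap C_w([0,T];H),\qquad \mathcal Y=W(0,T)\cap L^\infty(0,T;L^3).$$
Unmarked integrals are over $(0,T)$. A pair $(y,u)\in\mathcal Q\times\mathcal U$ is *admissible* if $y$ is a Leray–Hopf solution. This means that $y(0)=y_0$, that
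$$(y(T),\varphi(T))-(y_0,\varphi(0))+\int\big[-\langle\varphi_t,y\rangle+\nu(y,\varphi)_Y+b(y,y,\varphi)\big]=\int\langle f+C^*u,\varphi\rangle\tag{2}$$
for $\varphi\in C^1([0,T];Y)$, and that
$$\frac12|y(t)|^2+\nu\int_s^t\|y\|_Y^2\le\frac12|y(s)|^2+\int_s^t\langle f+C^*u,y\rangle\tag{3}$$
for $s=0$ and almost every $s$, and all $t\ge s$.

The Galerkin construction and the Aubin–Lions lemma [24, 25] give an admissible state for every control. The same compactness gives a global minimizer. We denote the optimal value by $J^*$.

Identity (2) extends to $\varphi\in\mathcal Y$. Indeed, reflection and mollification in time give approximations that converge in $W(0,T)$ and stay bounded in $L^\infty(L^3)$. The trilinear term passes to the limit by (1) and dominated convergence.

### 2.2. Optimality system and norms

Put $\varepsilon=\sqrt\alpha$, and let $Y_\varepsilon$ be $Y$ with the norm
$$\|v\|_\varepsilon^2=\nu\|v\|_Y^2+\varepsilon^{-1}\|Cv\|_U^2 .$$
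The space-time norms are
$$\|v\|_{\mathcal Q}^2=\int\|v\|_\varepsilon^2+\frac12|v(0)|^2+\frac12|v(T)|^2,\qquad \|v\|_{\mathcal W}=\|v\|_{\mathcal Q}+\|v_t\|_{L^2(Y_\varepsilon^*)} .$$
Pairs carry the product norms.

As in [1], we eliminate the control. To a pair $X=(y,z)\in\mathcal Y^2$ we associate $u=\varepsilon^{-1}Cz$, so that $\varepsilon z$ is the usual adjoint variable. For $\varphi,\psi\in\mathcal Q$, define
$$\mathcal R_1(\varphi)=(y(0)-y_0,\varphi(0))+\int\big[\langle y_t-f,\varphi\rangle+\nu(y,\varphi)_Y+b(y,y,\varphi)\big]-\varepsilon^{-1}(Cz,C\varphi)_{\mathcal U},$$
$$\mathcal R_2(\psi)=(z(T),\psi(T))+\int\big[-\langle z_t,\psi\rangle+\nu(z,\psi)_Y+b(y,\psi,z)+b(\psi,y,z)\big]+\varepsilon^{-1}(Cy-y_d,C\psi)_{\mathcal U}.$$
We write $\mathcal R(X;(\varphi,\psi))=\mathcal R_1(\varphi)+\mathcal R_2(\psi)$, and $\|\mathcal R(X)\|_*$ for its norm dual to $\|\cdot\|_{\mathcal Q}$. The optimality system is $\mathcal R(X)=0$. We do not assume that global minimizers satisfy it.

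## 3. The Space-Time Problem: Stability, Global Optimality and Well-Posedness

### 3.1. An explicit stability factor

For $w\in\mathcal Y$ and $X=(y,z)\in\mathcal Y^2$, define
$$\rho(w)=\operatorname*{ess\,sup}_{t}\ \sup_{0\ne v\in Y}\frac{|b(v,w(t),v)|}{\|v\|_\varepsilon^2},\qquad \beta(X)=1-\rho(y)-(1+\sqrt2)\rho(z).$$
Since $\rho$ is a seminorm, $\beta$ is concave. Let $\lambda=\inf_{v\neq0}\|v\|_\varepsilon^2/|v|^2$, the first eigenvalue of a symmetric problem in space only. Then
$$\rho(w)\le\min\Big\{\frac{\|\nabla w\|_{L^\infty}}{\lambda},\ \frac{c_S}{\nu}\|w\|_{L^\infty(L^3)}\Big\}.\tag{4}$$
The symmetric form $S_w(v,\varphi)=b(v,w,\varphi)+b(\varphi,w,v)$ satisfies, by polarization,
$$|S_w(v,\varphi)|\le2\rho(w)\|v\|_\varepsilon\|\varphi\|_\varepsilon.\tag{5}$$

The residual is quadratic in $X$. For $E=(e,q)$ we write
$$\mathcal R(X+E)=\mathcal R(X)+\mathcal B_X(E,\cdot)+\mathcal N(E),\qquad \mathcal N(E)(\varphi,\psi)=\int\big[S_e(e,\varphi)-S_q(e,\psi)\big],\tag{6}$$
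where $\mathcal B_X$ is bilinear. Finally, let $\Theta(e,q)=(e-q,e+q)$, so that $\|\Theta E\|_{\mathcal Q}=\sqrt2\|E\|_{\mathcal Q}$.

**Lemma 1 (Strong monotonicity).** *For $X\in\mathcal Y^2$ and $E\in W(0,T)^2$,*
$$\mathcal B_X(E,\Theta E)\ge\beta(X)\|E\|_{\mathcal Q}^2 .$$
*If $X,X'\in\mathcal Y^2$ satisfy $\beta(X),\beta(X')\ge\gamma>0$ and $E=X'-X$, then*
$$\mathcal R(X';\Theta E)-\mathcal R(X;\Theta E)\ge\gamma\|E\|_{\mathcal Q}^2,\qquad\|\mathcal N(E)\|_*\le4\|E\|_{\mathcal Q}.$$

*Proof.* Let
$$\ell(e,\varphi)=(e(0),\varphi(0))+\int\big[\langle e_t,\varphi\rangle+\nu(e,\varphi)_Y+b(y,e,\varphi)+b(e,y,\varphi)\big].$$
For $\varphi,\psi\in W(0,T)$, integration by parts gives
$$\mathcal B_X(E,(\varphi,\psi))=\ell(e,\varphi)+\ell(\psi,q)+\varepsilon^{-1}\big[(Ce,C\psi)_{\mathcal U}-(Cq,C\varphi)_{\mathcal U}\big]-\int S_z(e,\psi).$$
When $(\varphi,\psi)=\Theta E$, the terms $\ell(e,q)$ cancel, and so do the terms $(Ce,Cq)_{\mathcal U}$. What remains is
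$$\|E\|_{\mathcal Q}^2+\int\big[b(e,y,e)+b(q,y,q)-S_z(e,e+q)\big].$$
The first claim follows from (5) and the inequality $2s(s+t)\le(1+\sqrt2)(s^2+t^2)$.

Since $\mathcal R$ is quadratic, $\mathcal R(X')-\mathcal R(X)=\mathcal B_{(X+X')/2}(E,\cdot)$. Concavity of $\beta$ gives the second claim. Finally, $\rho(e)+\rho(q)\le2$, so (5) gives the third. ∎

### 3.2. A certificate for global minimizers

Fix $X=(y,z)\in\mathcal Y^2$ and $u=\varepsilon^{-1}Cz$. Define the corrected cost
$$\widehat J(X)=J(y,u)+\varepsilon\mathcal R_1(z).$$

**Lemma 2 (Cost and energy of a competitor).** *Let $(\tilde y,\tilde u)$ be admissible, and put $e=\tilde y-y$, $h=\tilde u-u$. Then*
$$\frac{J(\tilde y,\tilde u)-\widehat J(X)}{\varepsilon}=\frac1{2\varepsilon}\|Ce\|_{\mathcal U}^2+\frac\varepsilon2\|h\|_{\mathcal U}^2-\int b(e,z,e)+\mathcal R_2(e),\tag{7}$$
$$(1-\rho(y))\|e\|_{\mathcal Q}^2\le(h+\varepsilon^{-1}Ce,Ce)_{\mathcal U}-\mathcal R_1(e).\tag{8}$$

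*Proof.* Write (2) for $\tilde y$ with $\varphi=z$, and subtract the definition of $\mathcal R_1(z)$ integrated by parts. We obtain
$$(e(T),z(T))+\int\big[-\langle z_t,e\rangle+\nu(e,z)_Y+b(y,e,z)+b(e,y,z)+b(e,e,z)\big]=(h,Cz)_{\mathcal U}-\mathcal R_1(z).$$
By the definition of $\mathcal R_2(e)$, this says
$$\varepsilon^{-1}(Cy-y_d,Ce)_{\mathcal U}+\varepsilon(u,h)_{\mathcal U}=\mathcal R_1(z)+\mathcal R_2(e)-\int b(e,z,e).$$
The left side is the linear term in the expansion of $J/\varepsilon$ at $(y,u)$. This proves (7).

Next, take (3) for $\tilde y$ on $(0,T)$, subtract (2) with $\varphi=y$, and add the identity $\frac12|y(T)|^2-\frac12|y(0)|^2=\int\langle y_t,y\rangle$. The result is
$$\frac12|e(T)|^2-\frac12|e(0)|^2+\int\big[\langle y_t-f,e\rangle+\nu(\tilde y,e)_Y-b(\tilde y,\tilde y,y)\big]\le(\tilde u,Ce)_{\mathcal U}.$$
Insert the definition of $\mathcal R_1(e)$, whose initial term equals $-|e(0)|^2$. Since $-b(\tilde y,\tilde y,y)-b(y,y,e)=b(e,y,e)$, we get
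$$\frac12|e(T)|^2+\frac12|e(0)|^2+\int\big[\nu\|e\|_Y^2+b(e,y,e)\big]\le(h,Ce)_{\mathcal U}-\mathcal R_1(e).$$
Adding $\varepsilon^{-1}\|Ce\|_{\mathcal U}^2$ to both sides proves (8). ∎

Collocation enters through (8). The work $(h,Ce)_{\mathcal U}$ done by the control difference involves only quantities that the cost penalizes.

**Theorem 1 (Global certificate).** *Let the data be as in Section 2.1. Let $X=(y,z)\in\mathcal Y^2$ satisfy $\beta=\beta(X)>0$, and put $u=\varepsilon^{-1}Cz$ and $r=\|\mathcal R(X)\|_*$. Then every global minimizer $(y^*,u^*)$ satisfies*
$$\|y^*-y\|_{\mathcal Q}\le\frac{4r}\beta,\qquad\alpha^{1/4}\|u^*-u\|_{\mathcal U}\le\frac{4r}\beta,$$
*and*
$$-\frac34\,\frac{\sqrt\alpha\,r^2}\beta\le J^*-\widehat J(X)\le\frac54\,\frac{\sqrt\alpha\,r^2}\beta.$$
*In particular, if $r=0$, then $(y,u)$ is the unique global minimizer.*

*Proof.* Let $\theta=\sqrt2-1$. Then $\theta^2+2\theta=1$ and $\theta\beta=\theta(1-\rho(y))-\rho(z)$. Let $r_i$ be the norm of $\mathcal R_i$, so that $r^2=r_1^2+r_2^2$.

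*Lower bound.* For an admissible pair, put $x=\|e\|_{\mathcal Q}$ and $k=h-\theta\varepsilon^{-1}Ce$. We have
$$\frac1{2\varepsilon}\|Ce\|_{\mathcal U}^2+\frac\varepsilon2\|h\|_{\mathcal U}^2=\theta(h+\varepsilon^{-1}Ce,Ce)_{\mathcal U}+\frac\varepsilon2\|k\|_{\mathcal U}^2 .$$
Moreover, $\theta r_1+r_2\le\sqrt{1+\theta^2}\,r\le1.1r$. Hence (7) and (8) give
$$\frac{J(\tilde y,\tilde u)-\widehat J(X)}\varepsilon\ge\theta\beta x^2-1.1rx+\frac\varepsilon2\|k\|_{\mathcal U}^2\ge-\frac{3r^2}{4\beta}+\frac\varepsilon2\|k\|_{\mathcal U}^2.\tag{9}$$

*Upper bound.* Consider the equation
$$\tilde y_t+\nu A\tilde y+B(\tilde y,\tilde y)+2\varepsilon^{-1}C^*C\tilde y=f+C^*(u+2\varepsilon^{-1}Cy),\qquad\tilde y(0)=y_0 .$$
The added operator is bounded and nonnegative on $H$, so the Galerkin construction gives a Leray–Hopf solution. It is admissible with $h=-2\varepsilon^{-1}Ce$.

Put $a=1-\rho(y)\ge\beta$. Then (8) reads $ax^2+\varepsilon^{-1}\|Ce\|_{\mathcal U}^2\le r_1x$. Therefore
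$$x\le r_1/a,\qquad\varepsilon^{-1}\|Ce\|_{\mathcal U}^2\le r_1^2/(4a).$$
Using $\rho(z)\le\theta a$ and $r_1r_2\le\frac15r_1^2+\frac54r_2^2$ in (7), we obtain
$$\frac{J^*-\widehat J(X)}\varepsilon\le\frac{(\frac58+\theta)r_1^2+r_1r_2}a\le\frac{5r^2}{4\beta}.\tag{10}$$
Together with (9), this proves the bounds on $J^*$.

*Distance to a minimizer.* For a global minimizer, (9) and (10) give
$$\theta\beta x^2-1.1rx\le\frac{5r^2}{4\beta},\qquad\varepsilon\|k\|_{\mathcal U}^2\le\frac{4r^2}\beta.$$
The first inequality forces $x\le4r/\beta$. Since $\beta\le1$, the second gives
$$\sqrt\varepsilon\|h\|_{\mathcal U}\le\sqrt\varepsilon\|k\|_{\mathcal U}+\theta x\le(2+4\theta)r/\beta\le4r/\beta.\qquad∎$$

**Remark 1 (Stokes case).** If the convection term is omitted, then $\beta=1$ and the certificate is unconditional.

### 3.3. Well-posedness uniformly in the horizon and the penalization

We now give conditions under which the exact solution passes the test. Let $T\ge1$ and $\mathcal P=[-1,1]^p$, and let $\mathcal O\subset\mathbb C^p$ be an open neighbourhood of $\mathcal P$. We assume that the initial state and the target come from a *reference flow* $y_r(\boldsymbol\mu)$:
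$$y_0=y_r(0),\qquad y_d=Cy_r .$$
The reference flow need not solve the state equation. Its defect is
$$g=f-\partial_ty_r-\nu Ay_r-B(y_r,y_r).$$
We make three assumptions.

**(a)** The maps $\nu$, $y_r$ and $g$ extend holomorphically to $\mathcal O$, with values in $\mathbb C$, $W^{1,\infty}(0,T;Y\cap W^{1,\infty}(\Omega))$ and $W^{1,\infty}(0,T;Y^*)$. They are bounded there by $M$, and $\nu\ge\nu_0>0$ on $\mathcal P$.

**(b)** $\rho(y_r(\boldsymbol\mu))\le1-2\gamma$ on $\mathcal P$, for some $\gamma>0$.

**(c)** $\|g(t;\boldsymbol\mu)\|_{Y_\varepsilon^*}\le\delta\le1$ for all $t$ and all $\boldsymbol\mu\in\mathcal O$.

Spaces are complexified where necessary. In (c), and in the spaces $\mathbb X$ and $\mathbb F$ below, the norm of $Y_\varepsilon$ is taken with $\nu=\nu_0$. On $\mathcal P$ it is uniformly equivalent to the original norm.

Until Section 5.3, $K$ denotes constants depending only on $\Omega,p,\mathcal O,\nu_0,M,\gamma$. **They do not depend on $T$, $\alpha$, $C$ or $\delta$.**

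Let $\mathcal W_0$ be the space of pairs $W=(w,z)\in W(0,T)^2$ with $w(0)=z(T)=0$, and write $W^\flat=(w,-z)$. For $X=(y_r,0)+W$, the optimality system becomes
$$\mathcal L_{\boldsymbol\mu}W+\mathcal N(W)=(g,0),\qquad\mathcal L_{\boldsymbol\mu}=\mathcal S+\mathcal T,\tag{11}$$
where
$$\mathcal SW=\big(w_t+\nu Aw-\varepsilon^{-1}C^*Cz,\ -z_t+\nu Az+\varepsilon^{-1}C^*Cw\big)$$
and $\mathcal T$ collects the convection terms containing $y_r$. By (a) and antisymmetry, $\mathcal T(t):H^2\to(Y^*)^2$ is bounded and Lipschitz in $t$, with constant $K$.

Lemma 1 and (b) bound $W$ in terms of $\mathcal L_{\boldsymbol\mu}W$, and the equation then bounds $W_t$:
$$\|W\|_{L^2(Y_\varepsilon)}+\|W_t\|_{L^2(Y_\varepsilon^*)}\le K\|\mathcal L_{\boldsymbol\mu}W\|_{L^2(Y_\varepsilon^*)},\qquad W\in\mathcal W_0,\ \boldsymbol\mu\in\mathcal P.\tag{12}$$
The operator $\mathcal L_{\boldsymbol\mu}:\mathcal W_0\to L^2(Y^*)^2$ is a compact perturbation of the decoupled forward and backward Stokes isomorphisms. By (12) it is injective, hence bijective. The same statements hold for $\mathcal S$ on any interval.

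Estimate (12) does not control the nonlinearity in three dimensions. Treating the coupling as a source in an elliptic estimate would cost negative powers of $\varepsilon$. We gain regularity in time instead, using a second cancellation due to collocation. Fix $\sigma=1/3$, and equip $H^\sigma$ with its Slobodeckij norm.

**Lemma 3 (Time regularity).** *Let $I=(t_0,t_1)$ have length between $1$ and $3$. If $W\in W(t_0,t_1)^2$ solves $\mathcal SW=G$ with $w(t_0)=z(t_1)=0$, then*
$$\|W\|_{H^\sigma(I;Y_\varepsilon)}+\|W\|_{L^\infty(I;L^3)}\le K\|G\|_{H^\sigma(I;Y_\varepsilon^*)}.$$

*Proof.* Let $v_k^c$ and $v_k^s$ be the coefficients of $v$ in the orthonormal cosine and sine bases of $L^2(I)$, with frequencies $\omega_k=\pi k/|I|$. For a Hilbert space $Z$, let $\mathsf C^m(Z)$ have squared norm $\sum_k(1+k^2)^m\|v_k^c\|_Z^2$. Define $\mathsf S^m(Z)$ likewise with sine coefficients.

Both families are interpolation scales. Interpolating between $m=0$ and $m=1$ gives $\mathsf S^{1/2}\subset\mathsf C^{1/2}$. Since $\sigma<1/2$, we have $\mathsf S^\sigma=\mathsf C^\sigma=H^\sigma$ [26, Ch. 1, §11]. The constants do not depend on $Z$, as one sees by expanding in an orthonormal basis.

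Since $(W_t)_k^s=-\omega_kW_k^c$, we have $\omega_k|W_k^c|^2\le\|W_k^c\|_\varepsilon\|(W_t)_k^s\|_{Y_\varepsilon^*}$. Thus, regardless of end conditions,
$$\|W\|_{\mathsf C^{1/2}(H)}\le K\big(\|W\|_{L^2(I;Y_\varepsilon)}+\|W_t\|_{L^2(I;Y_\varepsilon^*)}\big).\tag{13}$$
Together with (12) for $\mathcal S$, this proves the case $m=0$ of
$$\|W\|_{\mathsf C^m(Y_\varepsilon)}+\|W\|_{\mathsf C^{m+1/2}(H)}\le K\|G\|_{\mathsf S^m(Y_\varepsilon^*)}.\tag{14}$$

For $m=1/2$, we first replace $Y$ by a finite-dimensional subspace. The system remains uniquely solvable, and its solution belongs to $H^1(I;Y)^2$. Put
$$[W]^2=\sum_k\omega_k\|W_k^c\|_\varepsilon^2,\qquad\Gamma=\|G\|_{\mathsf S^{1/2}(Y_\varepsilon^*)}.$$

Test the system with $W_t^\flat$. The coupling terms add up to $-\varepsilon^{-1}\frac d{dt}(Cw,Cz)_U$, whose integral vanishes by the end conditions. Hence
$$\|W_t\|_{L^2(I;H)}^2+\frac\nu2\|w(t_1)\|_Y^2+\frac\nu2\|z(t_0)\|_Y^2=\int_I\langle G,W_t^\flat\rangle\le K\Gamma[W].$$

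Next, test the $k$-th cosine coefficient of the system with $\Theta W_k^c$. This gives
$$\|W_k^c\|_\varepsilon^2=\langle G_k^c-(W_t^\flat)_k^c,\Theta W_k^c\rangle.$$
Multiply by $\omega_k$ and sum. Since $\sum_k\omega_k^2|W_k^c|^2=\|W_t\|^2_{L^2(I;H)}$, we obtain
$$[W]^2\le K\Gamma[W]+\sqrt2\|W_t\|_{L^2(I;H)}^2\le K\Gamma[W].$$
Thus $[W]+\|W_t\|_{L^2(I;H)}\le K\Gamma$. Passing to the weak limit along an exhausting sequence of subspaces proves (14) for $m=1/2$. Interpolation gives it for $m=\sigma$.

Finally, $\|v\|_{L^3}\le K|v|^{1/2}\|v\|_\varepsilon^{1/2}$. Hölder's inequality therefore yields
$$\sum_k\|W_k^c\|_{L^3}\le K\Big(\sum_k(1+k^2)^{-\sigma-1/4}\Big)^{1/2}\|W\|_{\mathsf C^{\sigma+1/2}(H)}^{1/2}\|W\|_{\mathsf C^\sigma(Y_\varepsilon)}^{1/2}.$$
The series converges because $\sigma>1/4$. This gives the bound in $L^\infty(I;L^3)$. ∎

To handle long horizons we use uniformly local norms. With suprema over all intervals $I\subset(0,T)$ of length one, define spaces $\mathbb F\subset L^2(Y^*)^2$ and $\mathbb X\subset\mathcal W_0$ by
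$$\|G\|_{\mathbb F}=\sup_I\|G\|_{H^\sigma(I;Y_\varepsilon^*)},$$
$$\|W\|_{\mathbb X}=\|W\|_{L^\infty(L^3)}+\sup_I\big(\|W\|_{H^\sigma(I;Y_\varepsilon)}+\|W_t\|_{L^2(I;Y_\varepsilon^*)}\big).$$
Then $\mathbb X\subset\mathcal Y^2$ and $\|W\|_{\mathcal W}\le K\sqrt T\|W\|_{\mathbb X}$.

**Lemma 4 (Uniform inverse).** *Assume (a) and (12). Then $\|\mathcal L_{\boldsymbol\mu}^{-1}G\|_{\mathbb X}\le K\|G\|_{\mathbb F}$ for $\boldsymbol\mu\in\mathcal P$.*

*Proof.* Let $W=\mathcal L_{\boldsymbol\mu}^{-1}G$ and $I=(s,s+1)$, and put $I'=(s-1,s+2)\cap(0,T)$. For $\chi(t)=e^{-a|t-s|}$ we have
$$\mathcal L_{\boldsymbol\mu}(\chi W)=\chi G+\chi'W^\flat .$$
Apply (12), and absorb the last term by taking $a>0$ small in terms of $K$. Since $\|\chi G\|_{L^2(Y_\varepsilon^*)}\le K\|G\|_{\mathbb F}$, we obtain
$$\|W\|_{L^2(I';Y_\varepsilon)}+\|W_t\|_{L^2(I';Y_\varepsilon^*)}\le K\|G\|_{\mathbb F}.$$
By (13), the same bound holds for $\|W\|_{H^\sigma(I';H)}$.

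Now let $\chi$ be a smooth cutoff that equals one on $I$ and is supported in $(s-1,s+2)$. Then $\chi W$ satisfies the end conditions of Lemma 3 on $I'$, and
$$\mathcal S(\chi W)=\chi G-\chi\mathcal TW+\chi'W^\flat .$$
The right side is bounded by $K\|G\|_{\mathbb F}$ in $H^\sigma(I';Y_\varepsilon^*)$. Lemma 3 completes the proof. ∎

**Theorem 2 (Well-posedness and analyticity).** *There are $\delta_0,\eta>0$, depending only on $\Omega,p,\mathcal O,\nu_0,M,\gamma$, with the following property. Assume (a)–(c) with $\delta\le\delta_0$. For each $\boldsymbol\mu\in\mathcal P$, the control problem has exactly one global minimizer. It is given by a solution*
$$X^*(\boldsymbol\mu)=(y_r(\boldsymbol\mu),0)+W(\boldsymbol\mu)\in\mathcal Y^2$$
*of the optimality system with $\beta(X^*)\ge\gamma$. The map $W$ extends holomorphically, with values in $\mathbb X$, to the complex $\eta$-neighbourhood of $\mathcal P$, where $\|W\|_{\mathbb X}\le K\sqrt\delta$.*

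*Proof.* Write the difference of a convection term at two times as a sum of two terms, each containing one difference. Apply (1) with the $L^3$ norm on the undifferenced factor. This gives
$$\|\mathcal N(W)-\mathcal N(W')\|_{\mathbb F}\le K(\|W\|_{\mathbb X}+\|W'\|_{\mathbb X})\|W-W'\|_{\mathbb X}.$$
By (a) and (c),
$$\|g(t)-g(s)\|_{Y_\varepsilon^*}\le\min\{2\delta,K|t-s|\}\le K\sqrt{\delta|t-s|}.$$
Since $\sigma<1/2$, it follows that $\|(g,0)\|_{\mathbb F}\le K\sqrt\delta$.

Let $\boldsymbol\mu_0\in\mathcal P$ and $|\boldsymbol\mu-\boldsymbol\mu_0|<\eta$, with $\eta$ small. The difference $\mathcal L_{\boldsymbol\mu}-\mathcal L_{\boldsymbol\mu_0}$ contains only viscous and convective terms. By Cauchy's estimates, its norm from $\mathbb X$ to $\mathbb F$ is at most $K\eta$. Consider the map
$$W\mapsto\mathcal L_{\boldsymbol\mu_0}^{-1}\big[(g(\boldsymbol\mu),0)-(\mathcal L_{\boldsymbol\mu}-\mathcal L_{\boldsymbol\mu_0})W-\mathcal N(W)\big].$$
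By Lemma 4, it has Lipschitz constant $K(\eta+\varrho)$ on the ball of radius $\varrho$ in $\mathbb X$, and its value at zero has norm at most $K\sqrt\delta$.

Fix $\eta$ and $\varrho$ so that the Lipschitz constant is at most $1/2$. For small $\delta$, the map preserves the ball and has a unique fixed point there, of norm at most $K\sqrt\delta$. The fixed point is a uniform limit of holomorphic iterates, and it is real for real $\boldsymbol\mu$. It does not depend on $\boldsymbol\mu_0$, because it is the only solution of (11) in the ball.

By (b) and (4), $\beta(X^*)\ge2\gamma-K\sqrt\delta\ge\gamma$ for small $\delta$. Theorem 1 with $r=0$ gives global optimality and uniqueness. ∎

## 4. RB for Parametrized Navier–Stokes Optimal Control Problems

### 4.1. Reduced problem formulation

Let $\mathcal K_N(\boldsymbol\mu)$ be a nonempty closed convex subset of a finite-dimensional affine subspace of $\mathcal Y^2$, on which $\beta\ge\gamma>0$. The online phase has two steps.

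1. Find $X_N^G\in\mathcal K_N$ such that
$$\mathcal R\big(X_N^G;\Theta(X-X_N^G)\big)\ge0\qquad\forall X\in\mathcal K_N.\tag{15}$$
2. Let $X_N=(y_N,z_N)$ minimize $\|\mathcal R^{\rm lin}(X)\|_*$ over $\mathcal K_N$, where
$$\mathcal R^{\rm lin}(X)=\mathcal R(X_N^G)+\mathcal B_{X_N^G}(X-X_N^G,\cdot).$$

The first step is a strongly monotone variational inequality, and the second is a convex least-squares problem. The reduced control and the estimator are
$$u_N=\varepsilon^{-1}Cz_N,\qquad\Delta_N(\boldsymbol\mu)=\frac4\gamma\|\mathcal R(X_N)\|_* .$$
The next lemma does not need (a)–(c).

**Lemma 5 (Well-posedness of the reduced problem).** *Both steps have unique solutions, and*
$$\|\mathcal R(X_N)\|_*\le\big(1+4\sqrt2/\gamma\big)^2\inf_{X\in\mathcal K_N}\|\mathcal R(X)\|_* .$$

*Proof.* By Lemma 1, the operator in (15) is continuous and strongly monotone on $\mathcal K_N$. Hence (15) has a unique solution [27, Ch. I].

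Let $X\in\mathcal K_N$ and $E=X-X_N^G$. By (15) and Lemma 1, both $\mathcal R(X;\Theta E)$ and $\mathcal R^{\rm lin}(X;\Theta E)$ are at least $\gamma\|E\|_{\mathcal Q}^2$. Therefore
$$\|E\|_{\mathcal Q}\le\frac{\sqrt2}\gamma\min\{\|\mathcal R(X)\|_*,\|\mathcal R^{\rm lin}(X)\|_*\}.$$
The two residuals differ by $\mathcal N(E)$, whose norm is at most $4\|E\|_{\mathcal Q}$. Thus each residual norm is at most $1+4\sqrt2/\gamma$ times the other.

Since $\mathcal B_{X_N^G}$ is injective, the second step minimizes a strictly convex quadratic function. Using the comparison once at $X_N$ and once at $X$ proves the estimate. ∎

### 4.2. Greedy algorithm and space construction

Assume the hypotheses of Theorem 2. Given $\boldsymbol\mu_1,\dots,\boldsymbol\mu_N$, let $\mathcal Q_N$ be the aggregated space spanned by both components of the snapshots $W(\boldsymbol\mu_i)$. The largest set we allow is
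$$\mathcal K_N^{\max}(\boldsymbol\mu)=\{X\in(y_r(\boldsymbol\mu),0)+\mathcal Q_N^2:\ \beta(X)\ge\gamma\}.$$
The map $\Theta$ is a bijection of $\mathcal Q_N^2$. So, when the constraint is inactive, (15) on this set is the aggregated Galerkin projection used in [1].

We also construct a smaller set that requires no online evaluation of $\beta$. Fix $\zeta>1$ such that the closed Bernstein polyellipse of parameter $\zeta^3$ lies in the $\eta$-neighbourhood of $\mathcal P$. Let $T_j$, $j\in\mathbb N_0^p$, be the tensor Chebyshev polynomials, and put $|j|=j_1+\dots+j_p$. In $\ell^2(\mathbb N_0^p)$, define
$$D=\operatorname{diag}(\zeta^{-|j|}),\qquad\phi(\boldsymbol\mu)=\big(\zeta^{-2|j|}T_j(\boldsymbol\mu)\big)_j .$$

Let $P_N$ be the orthogonal projector onto the span of the vectors $\phi(\boldsymbol\mu_i)$. Let $\psi_k=\sum_ia_{ki}\phi(\boldsymbol\mu_i)$ be the left singular vectors of $P_ND$ for its nonzero singular values, in decreasing order. They form an orthonormal basis of that span and come from an $N\times N$ eigenvalue problem. Set
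$$\xi_k=\sum_ia_{ki}W(\boldsymbol\mu_i),\qquad m_k=\frac{(2+\sqrt2)c_S}{\nu_0}\|\xi_k\|_{L^\infty(L^3)},$$
$$\mathcal K_N^{\min}(\boldsymbol\mu)=\Big\{(y_r(\boldsymbol\mu),0)+\sum_kc_k\xi_k:\ \sum_km_k|c_k|\le\gamma\Big\}.$$
By (b) and (4), $\mathcal K_N^{\min}\subset\mathcal K_N^{\max}$. Any closed convex set between the two may serve as $\mathcal K_N$.

The greedy algorithm starts with $N=0$. While some $\boldsymbol\mu\in\mathcal P$ has $\Delta_N(\boldsymbol\mu)>\tau\sqrt T$, it selects any such parameter as $\boldsymbol\mu_{N+1}$ and adds its snapshot. The factor $\sqrt T$ makes $\tau$ a root-mean-square tolerance in time.

### 4.3. A posteriori error estimate and convergence

**Theorem 3 (Certified RB method).** *There are $\delta_0>0$ and $K$, depending only on $\Omega,p,\mathcal O,\nu_0,M,\gamma$, such that the following holds whenever $T\ge1$, $\alpha>0$, $C$ and the data satisfy (a)–(c) with $\delta\le\delta_0$. Let $(y^*,u^*)$ be the unique global minimizer.*

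*(i) Reliability. For every $N$ and $\boldsymbol\mu\in\mathcal P$,*
$$\|y^*-y_N\|_{\mathcal Q}\le\Delta_N,\qquad\alpha^{1/4}\|u^*-u_N\|_{\mathcal U}\le\Delta_N,\qquad|J^*-\widehat J(X_N)|\le\tfrac5{64}\gamma\sqrt\alpha\,\Delta_N^2 .$$

*(ii) Effectivity and quasi-optimality. For every $N$ and $\boldsymbol\mu\in\mathcal P$,*
$$K^{-1}\|X^*-X_N\|_{\mathcal W}\le\Delta_N\le K\inf_{X\in\mathcal K_N}\|X^*-X\|_{\mathcal W}.$$

*(iii) Convergence. For $0<\tau\le1/2$, the greedy algorithm stops after at most $K\log^p(1/\tau)$ snapshots.*

*Proof.* Part (i) is Theorem 1.

For (ii), let $X\in\mathcal K_N$ and $E=X-X^*$. By (6), $\mathcal R(X)=\mathcal B_{X^*}(E,\cdot)+\mathcal N(E)$. The pair $X^*$ is bounded by $K$ in $L^\infty(L^3)$. Hence (1) and Lemma 1 give
$$\Big|\mathcal R(X;\Phi)-\int\langle E_t^\flat,\Phi\rangle\Big|\le K\|E\|_{\mathcal Q}\|\Phi\|_{\mathcal Q}.$$
Lemma 1 also gives $\|E\|_{\mathcal Q}\le\sqrt2\gamma^{-1}\|\mathcal R(X)\|_*$. Consequently,
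$$K^{-1}\|X-X^*\|_{\mathcal W}\le\|\mathcal R(X)\|_*\le K\|X-X^*\|_{\mathcal W}.\tag{16}$$
Lemma 5 now proves (ii).

For (iii), expand $W(\boldsymbol\mu)=\sum_jT_j(\boldsymbol\mu)W_j$. Theorem 2 and Cauchy's formula on the polyellipse give $\|W_j\|_{\mathbb X}\le K\sqrt\delta\,\zeta^{-3|j|}$. The linear map $\Lambda x=\sum_jx_j\zeta^{2|j|}W_j$ therefore satisfies
$$\|\Lambda\|_{\ell^2\to\mathbb X}\le K\sqrt\delta,\qquad\Lambda\phi(\boldsymbol\mu)=W(\boldsymbol\mu),\qquad\Lambda\psi_k=\xi_k .$$
At most $m^p$ indices have $|j|<m$, so the singular values of $D$ obey $s_k(D)\le\zeta^{1-k^{1/p}}$. Also, $\|D^{-1}\phi(\boldsymbol\mu)\|_{\ell^2}\le K$ on $\mathcal P$.

Put $V=\Lambda P_N\phi(\boldsymbol\mu)=\sum_kc_k\xi_k$, where $c_k=(\phi(\boldsymbol\mu),\psi_k)_{\ell^2}$. We have
$$|c_k|\le Ks_k(P_ND)\le Ks_k(D),\qquad m_k\le K\sqrt\delta.$$
Thus $\sum_km_k|c_k|\le K\sqrt\delta\le\gamma$ for small $\delta_0$, which means $(y_r,0)+V\in\mathcal K_N^{\min}$. By (ii),
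$$\Delta_N(\boldsymbol\mu)\le K\sqrt T\,\|W(\boldsymbol\mu)-V\|_{\mathbb X}\le K\sqrt T\,\|(I-P_N)\phi(\boldsymbol\mu)\|_{\ell^2}.\tag{17}$$

Suppose that $N$ parameters have been selected. By (17), each $\phi(\boldsymbol\mu_n)$ has distance at least $\tau/K$ from the span of its predecessors. The product of these $N$ distances equals the product of the singular values of the matrix with columns $\phi(\boldsymbol\mu_n)$. This matrix is $D$ times a matrix of norm at most $K\sqrt N$. Taking geometric means, we obtain
$$\tau\le K\sqrt N\Big(\prod_{k=1}^Ns_k(D)\Big)^{1/N}\le K\sqrt N\,\zeta^{-N^{1/p}/2}.$$
Hence $N\le K\log^p(1/\tau)$. ∎

**Remark 2 (Offline–online decomposition).** Suppose that $f$ and $y_r$ have finite affine decompositions in $\boldsymbol\mu$. On $\mathcal K_N^{\min}$, the residual is then a combination of $O(N^2)$ fixed functionals. Its dual norm can be taken with $\nu_0$ in place of $\nu$. This enlarges the norm by a bounded factor and preserves Theorem 3. Once the Riesz representers and the numbers $m_k$ are computed offline, the residual norm costs $O(N^4)$ operations and the constraint costs $O(N)$. No space-time inf-sup constant is computed.

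**Remark 3 (Discretization).** Sections 3 and 4 use no elliptic regularity. They remain valid, with the same constants, when $Y$ is an exactly divergence-free conforming finite element space and the assumptions hold in that space. Time is kept continuous, and snapshots and dual norms are taken to be exact.

## 5. Applications

### 5.1. Finitely many small actuators at any Reynolds number

Fix $0<\kappa\le1$ and cover $\Omega$ by grid cubes of side $h$. Let $\Omega_i$ be the intersection of $\Omega$ with the concentric subcube of side $\kappa h$ in the $i$-th cube. We take either
$$Cv=\Big(\int_{\Omega_i}v\,dx\Big)_i\qquad\text{or}\qquad Cv=v|_{\bigcup_i\Omega_i}.$$
In the first case, the control is the finite sum $\sum_iu_i(t)\mathbf 1_{\Omega_i}$. In both cases, the actuators occupy a volume $O(\kappa^d)$ for $h\le1$.

**Corollary 1.** *Assume (a), and assume $\|g\|_{L^\infty(L^2)}\le M$ on $\mathcal O$. For every $\kappa$ there are $h,\alpha_0>0$, independent of $T$, such that Theorems 2 and 3 hold with $\gamma=1/4$ for all $\alpha\le\alpha_0$. No smallness of $M$ or $1/\nu_0$ is required.*

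*Proof.* Compute $\lambda$ with $\nu=\nu_0$. Then $\rho(y_r)\le M/\lambda$ and $\|g\|_{Y_\varepsilon^*}\le M/\sqrt\lambda$. Since $\delta_0$ does not depend on $C$ or $\alpha$, it suffices to make $\lambda$ large.

As $\alpha\to0$, $\lambda$ increases to
$$\nu_0\inf\{\|v\|_Y^2:\ v\in Y,\ |v|=1,\ Cv=0\}.$$
Indeed, if $\lambda$ stays bounded, a subsequence of normalized minimizers converges weakly in $Y$ and strongly in $H$ to an element of $\ker C$.

If $Cv=0$, the extension of $v$ by zero has mean zero on every subcube. Poincaré's inequality on each cube gives $|v|^2\le c_\kappa h^2\|v\|_Y^2$. It remains to choose $h$ small, and then $\alpha_0$ small. ∎

For example, the corollary covers every smooth solenoidal no-slip reference flow and smooth force with bounded derivatives, depending affinely on $\boldsymbol\mu$. The viscosity may range over any compact subinterval of $(0,\infty)$. The values of $h$ and $\alpha_0$ depend on the Reynolds number.

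### 5.2. A prescribed control domain

For a fixed operator $C$, stability is needed only against perturbations that are not observed.

**Corollary 2.** *Fix $C$ and assume (a). Suppose that $g=C^*u_r$ with $\|u_r\|_{L^\infty(U)}\le M$ on $\mathcal O$. Suppose also that, for some $\gamma\in(0,1/3]$, all $t$ and all $\boldsymbol\mu\in\mathcal P$,*
$$|b(v,y_r(t),v)|\le(1-3\gamma)\nu\|v\|_Y^2\qquad\forall v\in Y\cap\ker C.$$
*Then Theorems 2 and 3 hold for all $\alpha\le\alpha_0$, with $\alpha_0$ independent of $T$.*

*Proof.* We have $\|g\|_{Y_\varepsilon^*}\le M\sqrt\varepsilon$, which gives (c).

If (b) failed along $\varepsilon_n\to0$, there would be values $y_n$ of the reference flow, viscosities $\nu_n$, and fields $v_n$ such that
$$\|v_n\|_{\varepsilon_n}=1,\qquad|b(v_n,y_n,v_n)|>1-2\gamma.$$
Along a subsequence, $\nu_n$ converges, and $v_n$ converges weakly in $Y$ and strongly in $H$ to some $v\in\ker C$. Moreover, $\lim\nu_n\|v\|_Y^2\le1$. Since $\|\nabla y_n\|_{L^\infty}\le M$,
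$$|b(v_n,y_n,v_n)|=|b(v,y_n,v)|+o(1)\le1-3\gamma+o(1),$$
a contradiction. ∎

### 5.3. An arbitrary open control domain

We finally remove energy stability. In exchange, the constants are no longer explicit or uniform in $\alpha$, and the parameter range is small.

Let $\Omega$ be smooth and connected, let $\Omega_u\subset\Omega$ be any nonempty open set, and let $Cv=v|_{\Omega_u}$. Fix $\alpha,\nu_*>0$. Let $y_r$ be a solenoidal no-slip field, independent of $\boldsymbol\mu$, that is bounded with all its derivatives on $[0,\infty)\times\overline\Omega$. Constants may now depend on these data and on those in (a), but not on $T$.

We use two known results.

- *Local regularity* [24, 25]. Consider a Leray–Hopf solution with smooth force. If (3) holds from a time $s$ at which the solution belongs to $Y$, then it is smooth on $(s,s')\times\Omega$ for some $s'>s$. Solutions of the linearized and adjoint equations with smooth coefficients and no force are smooth after their starting time.
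- *Unique continuation* [28, 29]. Let $(v,\pi)$ be a smooth solution of $v_t-\nu_*\Delta v+(a_1\cdot\nabla)v+a_0v+\nabla\pi=0$, $\operatorname{div}v=0$, on $I\times\Omega$, with a smooth vector field $a_1$ and a smooth matrix field $a_0$. If $v=0$ on $I\times\Omega_u$, then $v=0$ on $I\times\Omega$.

**Lemma 6 (Global detectability).** *Let $a\in\{0,1\}$ and $F\in L^2(Y^*)$. Let $e\in\mathcal Q$ be a weak solution of*
$$e_t+\nu_*Ae+B(y_r,e)+B(e,y_r)+aB(e,e)=F,\qquad e(0)=0,\tag{18}$$
*which satisfies the corresponding energy inequality from $s=0$ and from almost every $s$. Then*
$$\|e\|_{L^2(Y)}\le K\big(\|Ce\|_{\mathcal U}+\|F\|_{L^2(Y^*)}\big).$$
*The same estimate holds for the linear adjoint equation with zero final value.*

*Proof.* For integers $k$ and $L\ge2$, put
$$E_k=\int_k^{k+1}|e|^2,\qquad O_k=\int_{k-L}^{k+1}\big(\|Ce\|_U^2+\|F\|_{Y^*}^2\big).$$
We claim that, for suitable $L$ and $K$,
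$$E_k\le\tfrac12E_{k-L}+KO_k,\qquad L\le k\le T-1.\tag{19}$$
Given (19), sum over $k$ and use Gronwall's inequality on the first $L$ intervals and on the last incomplete one. This bounds $\|e\|_{L^2(H)}$. The energy inequality then bounds $\|e\|_{L^2(Y)}$.

We first control large solutions when $a=1$. The field $y=y_r+e$ is a Leray–Hopf solution whose force is $F$ plus a term bounded in $Y^*$. Hence, for almost all $s<t$ in $(k-L,k+1)$,
$$|y(t)|^2+\nu_*\lambda_1\int_s^t|y|^2\le|y(s)|^2+K_L(1+O_k).$$
Take $s$ in the first unit interval and $t$ in the last. Apply this inequality from almost every intermediate time, integrate over those times, and then apply it from $s$. We obtain
$$(L-1)|y(t)|^2\le(\nu_*\lambda_1)^{-1}|y(s)|^2+K_L(1+O_k).$$
Averaging in $s$ and $t$, and fixing $L$ large, gives
$$E_k\le\tfrac14E_{k-L}+K_L(1+O_k).\tag{20}$$

Suppose that (19) fails for this $L$. Then there is a sequence of solutions and indices with $E_k>\frac12E_{k-L}+nO_k$, where $n\to\infty$. If $a=1$, (20) shows that these numbers $E_k$ are bounded. In either case we may assume $a\sqrt{E_k}\to a_\infty<\infty$.

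Translate the time intervals to $(0,L+1)$ and put $v_n=e/\sqrt{E_k}$. The forces and observations of $v_n$ tend to zero, and $\int_0^1|v_n|^2\le2$. By the energy inequality, $v_n$ is bounded in $L^\infty(H)\cap L^2(Y)$ on $(1,L+1)$. Its time derivative is bounded in $L^{4/3}(Y^*)$.

A subsequence therefore converges strongly in $L^2(H)$, and weakly in $H$ at each time, while the translates of $y_r$ converge smoothly to some $y_\infty$. The limit $v$ solves the equation in (18) with $y_\infty$, $a_\infty$ and $F=0$. It satisfies the energy inequality from almost every time, and
$$Cv=0,\qquad\int_L^{L+1}|v|^2=1.$$

Choose such a starting time $s$ with $0\ne v(s)\in Y$. If $a_\infty>0$, then $y_\infty+a_\infty v$ is a Leray–Hopf solution with smooth force. If $a_\infty=0$, the equation is linear. In both cases $v$ is smooth on some interval $(s,s')$. Unique continuation gives $v=0$ there, and weak continuity gives $v(s)=0$. This contradiction proves (19).

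After time reversal, the argument for $a=0$ applies to the adjoint equation. ∎

**Theorem 4 (Arbitrary control domain).** *In the setting of this subsection, there are $\delta_1,\varrho,K>0$, independent of $T\ge1$, with the following property. Let $y_0=y_r(0)$ and $y_d=Cy_r$. Assume (a) and*
$$|\nu(\boldsymbol\mu)-\nu_*|+\|g(\boldsymbol\mu)\|_{L^\infty(Y^*)}\le\delta_1\qquad\text{on }\mathcal O.$$

*(i) For each $\boldsymbol\mu\in\mathcal P$, the global minimizer is unique. It is given by a solution $X^*=(y_r,0)+W(\boldsymbol\mu)$ of the optimality system, with $W(\boldsymbol\mu)\in\mathbb X$.*

*(ii) Estimate (16) holds for every $X=(y_r,0)+V$ with $V\in\mathbb X$ and $\|V\|_{L^\infty(L^3)}\le\varrho$.*

*(iii) Let $X_N$ minimize the residual norm over such $V$ in the span of the snapshots, and put $\Delta_N=\|\mathcal R(X_N)\|_*$. For $0<\tau\le1/2$, the greedy algorithm stops after at most $K\log^p(1/\tau)$ steps.*

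*Proof.* First take $\nu=\nu_*$. Let $W=(w,z)\in\mathcal W_0$ and $G=\mathcal L_{\boldsymbol\mu}W$. Testing with $(-z,w)$ gives
$$\varepsilon^{-1}\big(\|Cw\|_{\mathcal U}^2+\|Cz\|_{\mathcal U}^2\big)\le\|G\|_{L^2(Y^*)}\|W\|_{L^2(Y)}.$$
Apply Lemma 6 to the two linear equations, treating the coupling terms as forces. Then
$$\|W\|_{L^2(Y)}^2\le K\big(\|G\|_{L^2(Y^*)}\|W\|_{L^2(Y)}+\|G\|_{L^2(Y^*)}^2\big).$$
This proves (12), which persists for $|\nu-\nu_*|\le\delta_1$ by absorption. Lemma 4 and the contraction in Theorem 2 now give a holomorphic solution $W(\boldsymbol\mu)=(w,z)$ of (11), with $\|W\|_{\mathbb X}\le K\sqrt{\delta_1}$.

Let $(\tilde y,\tilde u)$ be admissible, and define $e$ and $h$ relative to $X^*$. Then $e$ solves (18) with $a=1$ and
$$F=C^*h-(\nu-\nu_*)Ae-B(w,e)-B(e,w).$$
The computation in Lemma 2, carried out on $(s,t)$, gives the required energy inequality. By (1), the last three terms of $F$ have norm at most $K\sqrt{\delta_1}\|e\|_{L^2(Y)}$. Lemma 6 and absorption give
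$$\|e\|_{L^2(Y)}^2\le K\big(\|Ce\|_{\mathcal U}^2+\|h\|_{\mathcal U}^2\big).$$
Hence (7) yields, with $c=\frac12\min\{1,\alpha\}$,
$$J(\tilde y,\tilde u)-\widehat J(X^*)\ge\big(c-K\sqrt{\delta_1}\big)\big(\|Ce\|_{\mathcal U}^2+\|h\|_{\mathcal U}^2\big).$$
The state of $X^*$ lies in $\mathcal Y$, so it satisfies the energy equality. It is therefore admissible, with cost $\widehat J(X^*)$. This proves (i) for small $\delta_1$.

For (ii), write $\mathcal R(X)=\mathcal L_{\boldsymbol\mu}(V-W)+\mathcal N(V)-\mathcal N(W)$. By (1), the nonlinear difference has norm at most $K(\varrho+\sqrt{\delta_1})\|V-W\|_{L^2(Y)}$. For small $\varrho$ and $\delta_1$, it can be absorbed in (12). The end values of an element of $\mathcal W_0$ are bounded by the left side of (12), so (16) follows.

For (iii), the element $\Lambda P_N\phi(\boldsymbol\mu)$ from the proof of Theorem 3 has $\mathbb X$-norm at most $K\sqrt{\delta_1}\le\varrho$. Thus (17) holds, and the determinant argument applies unchanged. ∎

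**Remark 4.** The hypothesis holds when $y_r$ is a smooth uncontrolled flow, however unstable, and the viscosity and force vary in a small neighbourhood of its own. The size of that neighbourhood does not shrink with $T$. Local feedback stabilization to such flows is known [30]. Theorem 4 adds global optimality among all Leray–Hopf solutions and uniform RB approximation.

## 6. Conclusions

The collocation hypothesis of [1] makes the unsteady Navier–Stokes control problem certifiable. It allows the relative energy inequality to be combined with the cost, which controls all competitors, including weak solutions far from the computed flow. It also makes the rotated optimality system strongly monotone on an explicit convex set, and it gives time regularity independent of the penalization. Under (a)–(c), these facts yield an RB method whose reliability, effectivity and convergence rate are uniform in $T$, $\alpha$ and the actuators.

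Several restrictions remain. The condition $\beta>0$ is only a sufficient test. The convergence theorems require an initial state compatible with the target and a fixed geometry, and the constants of Theorem 4 come from a compactness argument. We have not analyzed control constraints, boundary control or time discretization, and we report no numerical experiments. A computable constant in Lemma 6 would be the main step toward an explicit certificate for a single small actuator in an unstable flow.
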